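# EVENTUALLY MONOTONE STOCHASTIC CONVEX OPTIMIZATION WITHOUT TESTS: A LINEAR METHOD AND TWO LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Chepurnoj's stochastic method makes the objective eventually decrease by testing trial points against increasingly accurate estimates of function values. We show that neither the tests nor the estimates are needed for convex functions with bounded level sets and unbiased, locally bounded stochastic subgradients. We construct a linear recursion with coefficients fixed in advance. On every such problem, almost surely, its reported points eventually decrease the objective strictly after each observation, and their optimality gap is asymptotically equal to a prescribed sequence.

A series criterion describes exactly which nonincreasing sequences can be prescribed, when the guarantee is uniform over problems with common bounds. The threshold is $\sqrt{\ln\ln t/t}$, and tests and function values cannot lower it. We also prove that no predetermined stepsizes and averaging weights make the ordinary quasigradient method convergent and eventually monotone on all these problems.

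---

We study the problem

$$\min_{x\in E^n}F(x),\qquad F(x)=\mathbf E f(x,\omega),\qquad(*)$$

where $F$ is finite and convex and has bounded level sets. An observation at a trial point $x$ returns a random vector $\xi$ whose expectation, given the past, belongs to $\partial F(x)$. We assume that $\xi$ is bounded when $x$ ranges over a bounded set. Convexity of $f(\cdot,\omega)$ is not required. After $t$ observations a method reports a point $z_t$. As in [1], monotonicity concerns the reported points and not the trial points.

The quasigradient method [2],

$$x^{s+1}=x^s-\rho_s\xi^s,\tag{1}$$

need not decrease $F$. Chepurnoj [1] averages stochastic subgradients in an internal iteration and accepts a trial point only when estimates of $F$ confirm a decrease. His method is convergent and eventually monotone, with no stated rate. The monotone learning procedures of [3, 4] also compare estimated values. That of Mhammedi [4], for bounded losses, essentially preserves the rate of the underlying learner.

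For methods with predetermined coefficients, the results known to us bound the gap from above. This is true of the quasi-monotone methods [5], of the last-iterate bounds [6], and of the time-uniform and almost sure bounds [7, 8]. Such bounds do not order successive values. We know of no earlier method with predetermined coefficients that is eventually monotone on all nonsmooth convex problems of the above kind, even with exact subgradients.

Call a method *linear* if its trial points and reported points are affine functions of the earlier vectors $\xi$, with constant terms and scalar coefficients fixed in advance. Theorem 1 gives a linear method that finds a point at a prescribed height above the unknown minimum, to any prescribed relative accuracy. Theorem 2 uses it to obtain

$$F(z_{t+1})<F(z_t)\ \text{ for all large }t,\qquad \frac{F(z_t)-\min F}{\epsilon_t}\to1\tag{2}$$

almost surely. Here $\epsilon_t$ is any positive nonincreasing sequence tending to zero such that

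$$\sum_{i}\exp\left(-c\,2^i\epsilon_{2^i}^2\right)<\infty\qquad\text{for every }c>0.\tag{3}$$

Condition (3) holds if $\epsilon_t/\sqrt{\ln\ln t/t}\to\infty$, and fails if this ratio is bounded.

Theorem 3 shows that (3) is necessary for the uniform version of (2), whatever the method. Even without uniformity, no method that eventually descends strictly has almost sure error $O(\epsilon_t)$ on every problem if $\epsilon_t=o(\sqrt{\ln\ln t/t})$. The proof uses strictness, and does not exclude faster methods that come to rest at a minimizer. Without a descent requirement, an asymptotic rate $o(t^{-1/2})$ is obtained in [9]. Theorem 4 shows that the additional structure of our method cannot be replaced by (1) with averaging.

The construction rests on the Moreau envelope [10],

$$F_r(w)=\min_x\{F(x)+\|x-w\|^2/(2r)\}.$$

It satisfies the classical equation $\partial_rF_r=-\frac12\|\nabla F_r\|^2$. Hence its value is conserved along the curves $dw=\frac12\nabla F_r(w)\,dr$. If $w$ is far from the minimizers and $r=\|w\|^2/(2\epsilon)$, then $F_r(w)$ is close to $\min F+\epsilon$, whatever $F$ is. Following the curve until $r$ is nearly zero therefore produces a point with gap close to $\epsilon$. The vector $\nabla F_r(w)$ is supplied by the internal iteration of [1]. An envelope with a vanishing parameter also appears in [8], as a tool for bounding the error of (1) from above.

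We use the following notation:

- $F^*$ is the minimum value and $X^*$ is the set of minimizers;
- $B_R$ is the closed ball of radius $R$ about the origin;
- $u$ is an arbitrary fixed unit vector;
- $\mathcal P(G,R)$, for $G,R\ge1$, is the class of problems for which $\{F\le F^*+1\}\subset B_R$, the function $F$ is $G$-Lipschitz on $B_{11R}$, and $\|\xi\|\le G$ at trial points in $B_{11R}$;
- $C,C_1,C_2$ are absolute constants.

Every problem under consideration belongs to some class $\mathcal P(G,R)$.

## DESCRIPTION OF ALGORITHM 1

The parameters are $0<\epsilon\le1/2$, $0<\delta<1$, $G\ge1$ and an integer $M\ge50$. For $j\ge M$ put

$$\ell_j=\frac{M^2(M+1)}{j(j+1)},\qquad q_j=\frac{\ell_{j+1}}{\ell_j}=\frac j{j+2},\qquad r_j=\frac{\ell_j^2}{2\epsilon},$$

$$L_j=\ln\frac{j^2}{\delta},\qquad n_j=\left\lceil 2L_j\left(\frac{Gj\ell_j}{\epsilon}\right)^2\right\rceil .$$

Let $J$ be the least index with $G\ell_J\le\epsilon/M$. Note that $\ell_M=M$ and $\ell_j\le j$.

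**Step 1** Put $j=M$, $w_M=Mu$, $y_M=0$.

**Step 2** Put $e^{n_j}=(w_j-y_j)/r_j$. For $s=n_j,\dots,2n_j-1$, observe $\xi^s$ at the point $x^s=w_j-r_je^s$ and compute

$$e^{s+1}=e^s+\frac{\xi^s-e^s}{s+1}.$$

**Step 3** Put

$$y_{j+1}=w_j-r_je^{2n_j},\qquad w_{j+1}=q_jw_j+(1-q_j)y_{j+1}.$$

**Step 4** Increase $j$ by one. If $j<J$, return to Step 2. Otherwise output $w_J$.

## THEOREM 1

*Algorithm 1 is linear and makes a predetermined number of observations, at most*

$$CG^2M^5\epsilon^{-2}\ln(M/\delta).$$

*Let the problem belong to $\mathcal P(G,R)$, and let $M\ge50R$. Then, with probability at least $1-\delta$,*

$$|F(w_J)-F^*-\epsilon|\le\frac{50R}{M}\,\epsilon .$$

*With exact subgradients this inequality holds surely.*

PROOF Linearity is evident. We have $j\ell_j\le2M^3/j$ and $(J-1)^2\le2GM^4/\epsilon$. The number of observations is therefore at most

$$J-M+8G^2M^6\epsilon^{-2}\sum_{j\ge M}j^{-2}\ln(j^2/\delta),$$

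which gives the stated bound.

The first statement is a version of the martingale inequality of Pinelis [11]. We include its proof.

**STATEMENT 1** *Let $S^{s+1}=S^s+Y^s$ be an adapted sequence of vectors with $\|Y^s\|\le h$ and $\mathbf E(\langle S^s,Y^s\rangle\mid\mathcal F_s)\le0$. For $N\ge1$ and $L>0$, with probability at least $1-2e^{-L}$ given $\mathcal F_0$,*

$$\max_{s\le N}\|S^s\|\le\|S^0\|+h\sqrt{2NL}.$$

For $\lambda>0$, the function $a\mapsto\cosh(\lambda\sqrt a)$ is convex and increasing on $[0,\infty)$. We have

$$\|S^{s+1}\|^2\le\|S^s\|^2+h^2+2\langle S^s,Y^s\rangle .$$

The right side lies between $(\|S^s\|-h)^2$ and $(\|S^s\|+h)^2$, and its conditional mean is at most the midpoint of this interval. Bounding the convex function by its chord gives

$$\mathbf E(\cosh\lambda\|S^{s+1}\|\mid\mathcal F_s)\le\cosh(\lambda\|S^s\|)\cosh(\lambda h).$$

Thus $e^{-s\lambda^2h^2/2}\cosh\lambda\|S^s\|$ is a nonnegative supermartingale. Also $\cosh(a+b)\ge\frac12e^b\cosh a$ for $a,b\ge0$. By the maximal inequality, $\max_{s\le N}\|S^s\|$ exceeds $\|S^0\|+\theta$ with probability at most $2\exp(-\lambda\theta+N\lambda^2h^2/2)$. Take $\theta=h\sqrt{2NL}$ and $\lambda=\theta/(Nh^2)$. This proves Statement 1.

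Now define

$$V_j=F_{r_j}(w_j)-F^*=\min_x\left\{F(x)-F^*+\frac{\epsilon}{\ell_j^2}\|x-w_j\|^2\right\}.$$

Let $v_j$ be the minimizer, and put $g_j=(w_j-v_j)/r_j\in\partial F(v_j)$. We shall maintain the inequalities

$$V_j\le2\epsilon,\qquad\|y_j-v_j\|\le9R\ell_j/j.\tag{4}$$

The first of them implies

$$v_j\in B_R,\qquad\|g_j\|\le G,\qquad\|w_j-v_j\|\le1.5\,\ell_j.\tag{5}$$

Substituting a point of $X^*$ gives $V_M\le\epsilon(1+R/M)^2\le2\epsilon$. Hence $v_M\in B_R$, which in turn gives $V_M\ge\epsilon(1-R/M)^2$. Thus (4) holds for $j=M$, and

$$|V_M-\epsilon|\le3R\epsilon/M.\tag{6}$$

**STATEMENT 2** *If (4) holds for $j$, then with conditional probability at least $1-2e^{-L_j}$,*

$$\|y_{j+1}-v_j\|\le5R\ell_j/j.\tag{7}$$

*With exact subgradients (7) holds surely.*

Put $S^s=s(e^s-g_j)$ and $x^{2n_j}=y_{j+1}$. Then

$$S^{s+1}=S^s+(\xi^s-g_j),\qquad x^s-v_j=-r_jS^s/s.$$

By monotonicity of $\partial F$, the conditional mean of $\langle S^s,\xi^s-g_j\rangle$ is nonpositive. Stop the sequence at the first index for which $x^s\notin B_{11R}$. The increments of the stopped sequence have norm at most $2G$.

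Apply Statement 1 with $N=n_j$. With the stated probability, up to and including the stopping index,

$$\|x^s-v_j\|\le\frac{n_j}{s}\left(\|y_j-v_j\|+2Gr_j\sqrt{2L_j/n_j}\right)\le\frac{n_j}{s}\cdot\frac{10R\ell_j}{j}.$$

Here we used $2Gr_j\sqrt{2L_j/n_j}\le\ell_j/j$. The last bound is at most $10R$, and $v_j\in B_R$. So on this event the sequence is never stopped, and $s=2n_j$ gives (7).

With exact subgradients, $\|S^{s+1}\|^2\le\|S^s\|^2+4G^2$ before stopping. This gives the same estimate, since $2L_j\ge1$. Statement 2 is proved.

**STATEMENT 3** *If (4) and (7) hold for $j$, then*

$$|V_{j+1}-V_j|\le\frac{41R\epsilon}{j^2},\qquad\|y_{j+1}-v_{j+1}\|\le\frac{9R\ell_{j+1}}{j+1}.$$

Omit the subscript $j$ and mark the subscript $j+1$ by a prime. Put

$$b=w-v=rg,\qquad a=y'-v,\qquad\kappa=(1-q)/q=2/j .$$

Then $\|b\|\le1.5\,\ell$ and $\|a\|\le5R\ell/j\le0.1\,\ell$. Moreover $r'=q^2r$ and $w'-v=q(b+\kappa a)$. Consequently

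$$U:=F(v)-F^*+\frac{\|w'-v\|^2}{2r'}=V+\frac{\epsilon}{\ell^2}\left(\|b+\kappa a\|^2-\|b\|^2\right).$$

Clearly $V'\le U$. For a lower bound, put

$$\Delta=w'-v-r'g=(1-q)(qb+a).$$

In the definition of $V'$, replace $F(x)$ by its minorant $F(v)+\langle g,x-v\rangle$. Minimizing the resulting quadratic gives

$$V'\ge U-\frac{\|\Delta\|^2}{2r'}=U-\frac{\epsilon}{\ell^2}\kappa^2\|qb+a\|^2 .$$

It follows that

$$\frac{|V'-V|}{\epsilon}\le\frac{2\kappa\|a\|\|b\|+\kappa^2\|a\|^2+\kappa^2(\|a\|+\|b\|)^2}{\ell^2}\le\frac{30R+0.04+10.24}{j^2}\le\frac{41R}{j^2}.$$

The proximal mapping with parameter $r'$ sends $v+r'g$ to $v$ and $w'$ to $v'$. It is nonexpansive, so $\|v'-v\|\le\|\Delta\|\le3.2\,\ell/j$. For $j\ge50$ we obtain

$$\|y'-v'\|\le\frac{8.2R\ell}{j}=8.2\,\frac{(j+1)(j+2)}{j^2}\cdot\frac{R\ell'}{j+1}\le\frac{9R\ell'}{j+1}.$$

Statement 3 is proved.

As long as (7) has held at all preceding indices, (6) and Statement 3 give

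$$|V_j-\epsilon|\le\left(\frac3M+\frac{41}{M-1}\right)R\epsilon\le\frac{45R\epsilon}{M}<\epsilon .$$

Hence (4) continues to hold. The probability that (7) ever fails is at most $\sum_{j\ge M}2\delta/j^2\le\delta$.

Finally, (5) and the choice of $J$ give $w_J\in B_{2R}$ and

$$V_J\le F(w_J)-F^*\le F(v_J)-F^*+1.5\,G\ell_J\le V_J+1.5\,\epsilon/M .$$

Theorem 1 is proved.

For fixed $M$, the cost of Algorithm 1 has the order $\epsilon^{-2}\ln(1/\delta)$ familiar from merely finding an $\epsilon$-minimizer. We do not claim that the power of $M$ is optimal.

We now join runs of Algorithm 1 into a monotone method that requires no knowledge of $G$ or $R$.

## DESCRIPTION OF ALGORITHM 2

Let $\epsilon_t$ be a positive nonincreasing sequence that tends to zero and satisfies (3). Put $K_i=2^i\epsilon_{2^i}^2$. The constant $C_1$ below is fixed in the proof of Theorem 2.

Choose integers $1\le i_2<i_3<\cdots$ such that $\epsilon_{2^{i_2}}\le1/2$ and

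$$\sum_{i\ge i_m}\exp\left(-\frac{K_{i+1}}{C_1m^{14}}\right)\le2^{-m}.$$

For $i_m\le i<i_{m+1}$ put $m_i=m$ and $\Lambda_i=K_{i+1}/(C_1m_i^{14})$. Then

$$m_i\uparrow\infty,\qquad\Lambda_i\ge1,\qquad\sum_ie^{-\Lambda_i}<\infty .$$

Define instants $t_p$ recursively, starting from $t_0=2^{i_2}+1$. If $2^i<t_p\le2^{i+1}$, say that $p$ belongs to block $i$, and put

$$a_p=\epsilon_{t_p},\qquad\mu_p=m_i,\qquad t_{p+1}=\min\{t:\epsilon_t\le(1-1/\mu_p)a_p\}.$$

Let $k_p$ be the number of indices greater than $p$ in the same block. All these quantities depend only on the sequence $\epsilon_t$.

**Step 1** For each $p$ in block $i$, run Algorithm 1 twice with

$$G=\mu_p,\qquad M=400\mu_p^2,\qquad\delta=e^{-\Lambda_i-k_p}.$$

The first run has $\epsilon=a_p$ and produces $x_p$. The second has $\epsilon=a_p/2$ and produces $x_p'$. The runs of block $i$ use the observations numbered $2^{i-1}+1,\dots,2^i$. Unused observations are made at the origin and ignored.

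**Step 2** For $t_p\le t<t_{p+1}$ report

$$z_t=x_p+\frac{a_p}{16\mu_p^3}\cdot\frac{t-t_p}{t_{p+1}-t_p}\,(x_p'-x_p).$$

For $t<t_0$ report the origin.

## THEOREM 2

*Algorithm 2 is a well-defined linear method. For all $G,R\ge1$ and $\gamma>0$ there is an instant $T$ with the following property. On every problem in $\mathcal P(G,R)$, with probability at least $1-\gamma$,*

$$F(z_{t+1})<F(z_t),\qquad|F(z_t)-F^*-\epsilon_t|\le\gamma\epsilon_t\qquad\text{for all }t\ge T.\tag{8}$$

*In particular, (2) holds almost surely on every problem.*

*With exact subgradients, condition (3) can be replaced by $t\epsilon_t^2\to\infty$. For a suitable choice of $m_i$, (8) then holds surely.*

PROOF We first check that Step 1 has enough observations. Let $p$ belong to block $i$, and write $m=m_i$. Then $a_p\ge\epsilon_{2^{i+1}}e^{k_p/m}$. By Theorem 1, the block needs at most

$$\frac{5Cm^2(400m^2)^5}{\epsilon_{2^{i+1}}^2}\sum_{k\ge0}e^{-2k/m}\left(\ln(400m^2)+\Lambda_i+k\right)\le\frac{C_2m^{14}\Lambda_i}{\epsilon_{2^{i+1}}^2}=\frac{C_2}{C_1}2^{i+1}$$

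observations. With $C_1=4C_2$ this is $2^{i-1}$, as required.

Now take a problem in $\mathcal P(G,R)$, and consider the blocks with $m_i\ge\max(G,R)$. Theorem 1 applies to each of their runs, conditionally on the past, with relative error at most $1/(8m_i)$. The probability that some run of block $i$ fails is at most $4e^{-\Lambda_i}$. These bounds are summable and do not depend on the problem.

Suppose that all runs succeed from some block onward, and consider the corresponding $p$. Both $x_p$ and $x_p'$ lie in $B_R$. For $t_p\le t<t_{p+1}$ we therefore have

$$|F(z_t)-F(x_p)|\le2GR\,\frac{a_p}{16\mu_p^3}\le\frac{a_p}{8\mu_p}.$$

Hence

$$|F(z_t)-F^*-a_p|\le\frac{a_p}{4\mu_p}.\tag{9}$$

Since $1-1/\mu_p<\epsilon_t/a_p\le1$, it follows that $|F(z_t)-F^*-\epsilon_t|\le3\epsilon_t/\mu_p$.

If $t+1<t_{p+1}$, then $z_{t+1}$ is a convex combination of $z_t$ and $x_p'$, with positive weight on $x_p'$. Moreover,

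$$F(x_p')-F^*\le\tfrac{17}{32}a_p<\tfrac78a_p\le F(z_t)-F^* .$$

Convexity gives $F(z_{t+1})<F(z_t)$.

If $t+1=t_{p+1}$, we apply (9) to both indices:

$$F(z_{t+1})-F^*\le\left(1+\frac1{4\mu_p}\right)\left(1-\frac1{\mu_p}\right)a_p<\left(1-\frac1{4\mu_p}\right)a_p\le F(z_t)-F^* .$$

This proves (8). Letting $\gamma\to0$ gives (2).

With exact subgradients no run of the blocks considered fails, so summability is not needed. If $K_i\to\infty$, we can choose $m_i\uparrow\infty$ slowly enough that $\Lambda_i\ge1$ for all large $i$, and begin at such a block. Theorem 2 is proved.

We turn to the lower bounds. In the next theorem a method may be randomized and may see the independent samples $\omega_1,\dots,\omega_t$ in full. Thus $z_t$ is any measurable function of these samples and of an independent random element. This permits function values, tests, and reuse of a sample at many points.

A method that eventually descends strictly has the following property:

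$$\text{on every problem, almost surely, }z_t\notin X^*\text{ for all large }t.\tag{10}$$

## THEOREM 3

*Fix any dimension $n\ge1$, a method satisfying (10), and a positive nonincreasing sequence $\epsilon_t\to0$.*

*(a) Suppose that for all $G,R\ge1$,*

$$\liminf_{t\to\infty}\ \inf_{\mathcal P(G,R)}\mathbf P\{F(z_t)-F^*\le2\epsilon_t\}>0 .$$

*Then (3) holds. Consequently, some method has the uniform guarantee (8) under noise if and only if (3) holds, and in that case a linear method has it.*

*(b) Suppose only that $F(z_t)-F^*=O(\epsilon_t)$ almost surely on every problem, with a constant that may depend on the problem and the trajectory. Then the series in (3) converges for some $c>0$. In particular, $\epsilon_t=o(\sqrt{\ln\ln t/t})$ is impossible.*

PROOF Both parts use the following form of Farrell's argument for sequential tests [12].

**STATEMENT 4** *Under $\mathbf P_\beta$, let $\sigma_1,\sigma_2,\dots$ be independent signs with mean $\beta$. Let the event $A_t$ be determined by $\sigma_1,\dots,\sigma_t$ and by an independent random element whose law does not depend on $\beta$. Let $0<\beta_t\to0$. Suppose that $\mathbf P_0$-almost surely only finitely many $A_t$ occur, while $\mathbf P_{\beta_t}(A_t)\ge\alpha>0$ for all large $t$. Then*

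$$\sum_i\exp\left(-2\cdot2^i\beta_{2^i}^2\right)<\infty .$$

The likelihood ratio of the first $t$ signs has second moment $(1+\beta^2)^t$ under $\mathbf P_0$. For any event $D$ determined by time $t$, the Cauchy–Schwarz inequality gives

$$\mathbf P_\beta(D)^2\le e^{t\beta^2}\mathbf P_0(D).\tag{11}$$

Choose $T$ with $\mathbf P_0(\bigcup_{t\ge T}A_t)\le\alpha^2/(4e)$. Let $\tau$ be the first $t\ge T$ for which $A_t$ occurs. By (11), $\mathbf P_\beta\{\tau\le\beta^{-2}\}\le\alpha/2$ for every $\beta\in(0,1]$.

For large $i$ put

$$b_i=2^i\beta_{2^i}^2,\qquad D_i=\{\beta_{2^i}^{-2}<\tau\le2^i\}.$$

The event $D_i$ has probability at least $\alpha/2$ under $\mathbf P_{\beta_{2^i}}$. By (11), $\mathbf P_0(D_i)\ge\alpha^2e^{-b_i}/4$.

On $D_i$ we have $1/b_i<\tau2^{-i}$ and $2^i\ge\tau$. Hence $\sum_i\mathbf 1_{D_i}/b_i\le2$ on every trajectory. Taking expectations gives $\sum_ie^{-b_i}/b_i<\infty$. Since $1/b\ge e^{-b}$, Statement 4 follows.

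To prove (a), fix $A\ge1$, let $\omega$ be a sign with mean $\beta\in[0,1]$, and put

$$f(x,\omega)=(\|x\|-1)_++A\omega\|x\|,\qquad F(x)=(\|x\|-1)_++A\beta\|x\|.$$

Take for $\xi$ the gradient of $f(\cdot,\omega)$, using at the break points the derivatives from the inside of the ball and the value zero at the origin. These problems belong to $\mathcal P(A+1,2)$, and $F^*=0$.

Let $A_t=\{\|z_t\|\le1\}$. For $\beta=0$ we have $X^*=B_1$, so by (10) only finitely many $A_t$ occur. For $\beta=\beta_t=2\epsilon_t/A$, the inequality $F(z_t)\le2\epsilon_t$ implies $A_t$. Statement 4 shows that the series in (3) converges for $c=8/A^2$. Since $A$ is arbitrary, (3) follows. The guarantee (8) implies both hypotheses used here, so Theorem 2 completes the equivalence.

To prove (b), let $\theta$ range over the compact metrizable space $[0,1]^{\mathbb N}$. Let $\omega=(k,\sigma)$, where $k\ge1$ has probability $2^{-k}$ and, given $k$, the sign $\sigma$ has mean $\theta_k$. Put

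$$f(x,\omega)=(\|x\|-1)_++\sigma(\|x\|-2^{-k})_+ .$$

The objective is

$$F^\theta(x)=(\|x\|-1)_++\sum_k2^{-k}\theta_k(\|x\|-2^{-k})_+ .$$

With $\xi$ chosen as before, these problems belong to $\mathcal P(2,2)$ and have minimum value zero.

By assumption, the sets

$$\Theta_T=\{\theta:\ \mathbf P_\theta\{F^\theta(z_t)\le T\epsilon_t\}\ge1/2\ \text{ for all }t\ge T\},\qquad T=1,2,\dots,$$

cover $[0,1]^{\mathbb N}$. They are closed. Indeed, the law of $(\omega_1,\dots,\omega_t)$ is continuous in $\theta$ in total variation, and $F^\theta(x)$ is continuous in $\theta$ for each $x$. By Fatou's lemma, each probability in the definition is upper semicontinuous in $\theta$.

By Baire's theorem, some $\Theta_T$ has an interior point. It therefore contains all $\theta$ with certain prescribed coordinates $\theta_1,\dots,\theta_{k-1}$, where we may take $k\ge2$ and $\theta_{k-1}>0$. Keep these coordinates, put $\theta_k=\beta$, and set all later coordinates to zero. Each sample can then be generated from one sign with mean $\beta$ and from randomness whose law does not depend on $\beta$.

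Let $A_t=\{\|z_t\|\le2^{1-k}\}$. For $\beta=0$ this is the event $z_t\in X^*$. For $\beta=\beta_t=4^kT\epsilon_t$, the inequality $F^\theta(z_t)\le T\epsilon_t$ implies $A_t$. Statement 4, with $\alpha=1/2$, gives convergence of the series for $c=2\cdot16^kT^2$.

If $\epsilon_t=o(\sqrt{\ln\ln t/t})$, then $2^i\epsilon_{2^i}^2=o(\ln i)$, and the series diverges for every $c$. Theorem 3 is proved.

It remains to ask whether (1) itself, with well-chosen stepsizes and averaging, could replace Algorithm 2. It cannot, even on the line and without noise.

## THEOREM 4

*Fix positive numbers $\rho_s$ and real numbers $c_t$, $k_{ts}$. For a nondecreasing function $g:E^1\to[-1,1]$ that takes both positive and negative values, put $F(x)=\int_0^xg$. Consider the method*

$$x^0=0,\qquad\xi^s=g(x^s),\qquad x^{s+1}=x^s-\rho_s\xi^s,\qquad z_t=c_t-\sum_{s<t}k_{ts}\xi^s .$$

*If $F(z_t)\to F^*$ for every such $g$, then for some such $g$ the inequality $F(z_{t+1})>F(z_t)$ holds infinitely often.*

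The output rule includes the last iterate, any predetermined subsequence of iterates, and any predetermined weighted average, even with negative weights.

PROOF We use a resisting oracle in the manner of [13]. Put $H_t=\sum_{s<t}\rho_s$.

For $g(x)=\operatorname{sign}(x-H_T)$, the observations equal $-1$ before time $T$ and zero afterwards. Convergence gives $c_t+\sum_{s<T}k_{ts}\to H_T$ for each $T\ge0$. Hence

$$c_t\to0,\qquad k_{ts}\to\rho_s\quad\text{as }t\to\infty .\tag{12}$$

Also $H_t\to\infty$. Otherwise all the functions $\operatorname{sign}(x-c)$ with $c>\sup_tH_t$ would produce the same reported points.

A *partial problem* consists of a bounded open interval $I$ and a nondecreasing function $g$ defined outside $I$. For some $\gamma>0$, its values must lie in $[-1,-\gamma]$ to the left of $I$ and in $[\gamma,1]$ to the right. A *completion* is any nondecreasing extension of $g$ to the whole line.

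**STATEMENT 5** *For every partial problem and every $T_0$, there are a partial problem extending it, with interval $I'\subset I$, and instants $T_0\le t<t'$ such that $F(z_{t'})>F(z_t)$ for all completions of the new problem.*

Until the iterates enter $I$, they are the same for all completions. They must enter $I$. Otherwise the completions equal to $\gamma\operatorname{sign}(x-c)$ on $I$, for $c\in I$, would have the same reported points and different unique minimizers.

Let $T$ be the first entry time, and put

$$b=x^T,\qquad y_t=c_t-\sum_{s<T}k_{ts}\xi^s\quad(t\ge T).$$

By (12), $y_t\to b$. There are two cases.

*Case 1: $y_t\ne b$ infinitely often.* Choose $t\ge\max(T,T_0)$ with $y_t\in I\setminus\{b\}$. Then choose $t'>t$ with $y_{t'}\in I\setminus\{y_t\}$. Take $\tau>0$ such that

$$4\tau<|y_{t'}-y_t|,\qquad2\tau<|b-y_t|,$$

and such that the closed $\tau$-neighborhoods of $b$, $y_t$ and $y_{t'}$ lie in $I$. Put $I'=(y_t-\tau,y_t+\tau)$, and define $g(x)=\eta\operatorname{sign}(x-y_t)$ on $I\setminus I'$.

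For sufficiently small $\eta\in(0,\gamma]$, the iterates $x^T,\dots,x^{t'}$ remain within $\tau$ of $b$ and so avoid $I'$. Also $|z_t-y_t|<\tau$ and $|z_{t'}-y_{t'}|<\tau$. Thus $z_t\in I'$, while $z_{t'}$ is more than $2\tau$ away from $I'$. For every completion,

$$F(z_t)-F^*\le2\tau\eta<F(z_{t'})-F^* .$$

*Case 2: $y_t=b$ for all large $t$.* Choose $t\ge\max(T,T_0)$ from which this equality holds, and put $K=\sum_{T\le s<t}k_{ts}$. Choose $t_1>t$ with $H:=H_{t_1}-H_T>K$. Take $\beta\in(0,\gamma]$ with $b-2\beta\rho_{t_1}\in I$. By (12), there is $t'>t_1$ with

$$\tfrac12\rho_{t_1}<k_{t't_1}<\tfrac32\rho_{t_1}.$$

For small $\eta\in(0,\beta]$ put $I'=(b+\eta H-\eta^2,\ b+\eta H)$. On $I\setminus I'$ define $g=-\eta$ to the left of $I'$ and $g=\beta$ to the right.

If $\eta$ is sufficiently small, the iterates $x^T,\dots,x^{t_1-1}$ lie to the left of $I'$, and $x^{t_1}$ is its right endpoint. The iterates $x^{t_1+1},\dots,x^{t'}$ equal $b-\beta\rho_{t_1}+O(\eta)$, so they again lie in $I$ to the left of $I'$. Therefore

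$$z_t=b+\eta K,\qquad z_{t'}=b-\beta k_{t't_1}+O(\eta).$$

For small $\eta$ both points lie in $I$ to the left of $I'$, and $z_{t'}<z_t$. The slope of $F$ there is $-\eta$, so $F(z_{t'})>F(z_t)$. Statement 5 is proved.

Start from $I=(-1,1)$ with $g(x)=\operatorname{sign}x$ outside it. Apply Statement 5 repeatedly, with $T_0\to\infty$, and put $g=0$ on the intersection of the intervals. The resulting function is nondecreasing and is a completion of every partial problem constructed. Hence increases of $F(z_t)$ occur arbitrarily late. Theorem 4 is proved.

One boundary case remains undecided. For a sequence whose series in (3) converges for some but not all $c>0$, such as $\epsilon_t=\sqrt{\ln\ln t/t}$, Theorem 3 excludes the uniform guarantee (8). We do not determine whether (2) can then hold on each problem without uniformity.
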